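# CODE: A Constant-Factor Envelope for Gaussian Probability of Maximality under Any Covariance in Time $n^{1+\delta}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *probability of maximality* (PoM) of a Gaussian vector of length $n$, that is, the law $p$ of its maximizer. Counting sampled maximizers takes quadratic time, while existing almost-linear estimators assume independence or a structured covariance. We introduce CODE, which assumes nothing about the covariance. For every fixed $\delta>0$ and all large $n$, it takes the mean and $O(\log^3 n)$ samples of the vector and performs $n^{1+\delta}$ real-number operations. With high probability it returns a probability vector $q$ with $p_x\le C_\delta\, q_x$ for every $x$, where $C_\delta$ depends on $\delta$ alone. For estimators that use only the marginals, this ratio can be of order $n$. As a consequence, CODE comes within any fixed $\epsilon$ of the optimal recall using a candidate set that is larger by a constant factor. The main tool is a tournament on a shared random codebook, which finds all likely maximizers without comparing all pairs.

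## 1 INTRODUCTION

A Bayesian decision maker with a Gaussian belief over the rewards of $n$ actions often needs the probability that each action is the best one. This *probability of maximality* (PoM) is the policy of Thompson sampling and the central object of Entropy Search (Hennig and Schuler 2012). It is also the vector of choice probabilities in the multinomial probit model.

For a concrete task, suppose that a few molecules must be chosen from a large library so that the best one is likely to be among them. This probability is the *recall*, and the largest entries of PoM maximize it (Fromer et al. 2025; Menet et al. 2025). Correlation is decisive here. A thousand near-copies of one molecule share a single chance of being best, whereas a thousand unrelated molecules have a thousand chances.

The standard estimator, TS-MC, counts the maximizers of independent samples. It respects correlations, but it needs order $n$ samples of length $n$. Menet et al. (2025) reached almost-linear time with LITE by discarding the correlations. They also showed that an unbiased estimator must read $\Omega(n^2)$ entries of a dense covariance matrix, and argued from this that almost-linear time requires neglecting dependence.

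We show that dependence can be kept if the estimator receives a few samples and a constant factor is tolerated. The contributions are as follows.

- We introduce CODE (*COdebook-based Dominating Estimator*). Under any covariance, it turns $O(\log^3 n)$ samples into a probability vector $q$ with $p\le C_\delta q$ in time $n^{1+\delta}$ (Theorem 1). To our knowledge, no earlier estimator has such a guarantee at this cost.
- We give an algorithm that screens $m$ affine functions for all those likely to be maximal at a Gaussian point. Its cost is linear in $m$ and subexponential in the dimension (Proposition 3).
- We derive guarantees for KL divergence and recall (Corollary 1), and show that neither marginals nor maximizer counts can match Theorem 1 (Proposition 1).

| Method | Input | Operations | Worst case of $\max_x p_x/q_x$ |
|---|---|---|---|
| TS-MC | $\Omega(n/C)$ samples | $\Omega(n^2/C)$ | $C$ |
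| LITE | marginals | $n\,\mathrm{polylog}\,n$ | at least $n/3$ |
| CODE | mean, $O(\log^3 n)$ samples | $n^{1+\delta}$ | at most $C_\delta$ |

The result is asymptotic and its constants are large. It does not give small error in total variation.

## 2 PRELIMINARIES

Let $\mathcal X$ be a set of $n$ actions and let $F\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. We define
$$p_x:=\mathbb P[F_x>F_{x'}\ \ \forall x'\neq x].$$
If the maximizer is almost surely unique, this is PoM and sums to one. We call a probability vector $q$ a *$C$-envelope* if $p_x\le Cq_x$ for all $x$.

An estimator receives $\mu$ and independent samples of $F$. The cost of producing the samples is not counted. Real arithmetic, rounding, elementary functions, the Gaussian CDF $\Phi$, its inverse and uniform random numbers have unit cost.

We write $\gamma$ and $\phi$ for the standard Gaussian measure and density in any dimension. Given affine functions $(f_x)$, the *cell* of $x$ is the open convex set
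$$A_x:=\{g: f_x(g)>f_{x'}(g)\ \ \forall x'\ne x\}.$$

The two existing approaches cannot produce a constant-factor envelope quickly.

**Proposition 1.**

*(a) For every deterministic estimator that uses only the marginal means and variances, there is an $F$ with $\max_x p_x/q_x\ge n/3$.*

*(b) Let $C\ge1$ and $s=\lfloor n/(8C)\rfloor\ge2$. For every estimator that sees only $\mu$ and the maximizers of at most $s/2$ samples, there is an $F$ on which it returns a $C$-envelope with probability at most $1/4$.*

## 3 POM ESTIMATION UNDER ANY COVARIANCE WITH CODE

**Theorem 1.** *For every $\delta\in(0,1/2]$ there are $C_\delta=(1/\delta)^{O(1/\delta)}$ and $n_0(\delta)$ such that the following holds for all $n\ge n_0(\delta)$ and all $\mu,\Sigma$. Given $\mu$ and $O(\log^3n)$ samples of $F$, CODE uses at most $n^{1+\delta}$ operations and returns a $C_\delta$-envelope with probability at least $1-1/n$.*

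No condition number enters the statement. We build CODE in three steps. All proofs are in Appendix A.

**First step: few dimensions.** Let $G$ be the $n\times d$ matrix with columns $(F^{(j)}-\mu)/\sqrt d$, for independent samples $F^{(j)}$. Consider the cells of the functions $f_x(g)=\mu_x+(Gg)_x$ on $\mathbb R^d$, and put
$$S:=\Big\{g:\ 1-\tfrac1{\log n}\le \tfrac{|g|^2}d\le1\Big\},\qquad \pi_x(G):=\frac{\gamma(A_x\cap S)}{\gamma(S)}.$$

**Proposition 2.** *Let $n$ be large and $\log n\le d\le2\log^2n$. Then $\gamma(S)\ge c\sqrt d/\log n$ for an absolute $c>0$. If $p_x\ge1/n$, then*
$$\mathbb E\pi_x\ge e^{-3}p_x,\qquad \mathbb E\pi_x^2\le2e^{8\log^2n/d}\,(\mathbb E\pi_x)^2 .$$

We may therefore work in dimension $O(\log n)$. This alone does not remove the quadratic cost, since locating $n$ random points among $n$ cells by brute force takes $n^2$ evaluations.

**Second step: screening.** The next result is the core of the method. Here $B=\exp(O(\sqrt d\log^2d))$, which is $n^{o(1)}$ for $d=O(\log n)$.

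**Proposition 3.** *Let $d$ be large and $\theta\in[e^{-d},1]$. Given $m\le e^d$ affine functions on $\mathbb R^r$ with $r\le d$, a procedure $\mathrm{Screen}(\theta)$ uses $mB$ operations and returns at most $B/\theta$ indices. With probability at least $1-e^{-d^2}$, these include every $x$ with $\gamma(A_x)\ge\theta$.*

Screen is a tournament. In each round, actions propose points from a shared codebook of size about $1/\theta$. At each proposed point, the best proposer enters the output. Every other proposer learns a hyperplane that separates the point from its cell.

The output is small because the codebook is small. The difficulty is to show that an action with a large cell cannot keep losing. The cell may have $m-1$ facets, while the action sees only $B$ of them. We show that a low-degree polynomial drift steers Gaussian noise close to any large convex set, and that the hyperplanes suffice to compete with this drift online.

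**Third step: the last coordinates.** In dimension much smaller than $\log n$ we can afford an exponential overhead. Let $\mathcal B\subset\mathbb R^k$ be the centered ball of radius $\sqrt d$. Its volume $V$ satisfies $1\le V\le(2\pi ed/k)^{k/2}$.

**Proposition 4.** *Let $k$ be large, $d\ge k$ and $\theta\in[e^{-d},1]$. There are $\iota\ge1/\theta$ and a random finite set $Y\subset\mathcal B$ such that, for all bounded measurable $f$,*
$$\mathbb E\sum_{y\in Y}f(y)=\iota\int_{\mathcal B}f,\qquad \operatorname{Var}\sum_{y\in Y}f(y)\le\iota\int_{\mathcal B}f^2. \tag{1}$$
*Given $m\le e^d$ affine functions on $\mathbb R^k$, one can compute disjoint sets $Y_x\subseteq Y$ with $Y_x\supseteq Y\cap A_x$ whenever $\operatorname{vol}(A_x\cap\mathcal B)>e^{-d}$. The expected cost is $(m+1/\theta)\,V\,2^{O(k)}\operatorname{poly}(d)$.*

### 3.1 Assembling CODE

Fix $\alpha>0$ below a small absolute constant, with $1/\alpha$ an integer. Put
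$$d=\lceil 8\alpha^{-1}\log n\rceil,\qquad k=\lceil\alpha^2\log n\rceil,\qquad b=\lceil n^\alpha\rceil,\qquad \theta_\lambda=b^\lambda/n .$$
Split the first $d-k$ coordinates into $L\le9\alpha^{-6}$ consecutive blocks of size at most $\alpha^5\log n$, with endpoints $0=j_0<\dots<j_L=d-k$.

Consider the following *path experiment*. Draw $G$, reveal a standard Gaussian $g$ block by block, and assign integer *levels* to the actions.

- At depth $0$, run $\mathrm{Screen}(\theta_\lambda)$ on all actions for each $\lambda\ge1$ with $\theta_\lambda\le1$. The level of $x$ is the largest $\lambda$ whose output contains $x$, or $0$ if there is none.
- At depth $l\ge1$, substitute block $l$ into the functions. Actions with the same history of levels form a *group*. On each group with current level $\lambda$ and $\theta_{\lambda+1}\le1$, run $\mathrm{Screen}(\theta_{\lambda+1})$ in the unrevealed coordinates. The returned actions move to level $\lambda+1$.

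Each action ends with a *type* $\tau=(\lambda_0,\dots,\lambda_L)$. Since levels are nondecreasing and at most $1/\alpha$, the number of possible types is $T\le(L+2)^{1/\alpha}$. By induction, a group at level $\lambda$ has at most $B/\theta_\lambda$ members.

CODE grows one tree of paths for each type. The tree branches exactly when this bound on the group size drops, so every depth costs about $n$.

> **Algorithm 1: one run of CODE**
>
> For each type $\tau=(\lambda_0,\dots,\lambda_L)$, independently:
>
> 1. Create $b^2$ roots. Each draws its own $G$ and computes the group of level $\lambda_0$.
> 2. For $l=1,\dots,L$, give each node of depth $l-1$ exactly $b^{\lambda_l-\lambda_{l-1}}$ children. Each child draws block $l$ afresh and computes the group with history $(\lambda_0,\dots,\lambda_l)$ from its parent's group.
> 3. At each leaf, apply Proposition 4 to the group with $\theta=\theta_{\lambda_L}$. Actions outside the group score $0$. A member $x$ scores
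> $$Z_x=\frac1{\iota\,\gamma(S)}\sum_{y\in Y_x}\phi(y)\,\mathbf 1\big[(g_{\le d-k},y)\in S\big].$$
> 4. Let $u^\tau$ be the average score vector over the leaves.
>
> Return $\sum_\tau u^\tau$, normalized to sum to one. Return the uniform vector instead if the sum is zero or the run reaches $n^{1+4\alpha}$ operations.

**Proposition 5.** *Let $n$ be large in terms of $\alpha$, and suppose that a sample of $F$ costs $O(n\log^2n)$ operations. If $p_x\ge1/n$, then with probability at least $1/3$, Algorithm 1 gives $x$ mass at least $p_x/(8e^3T)$.*

The full estimator repeats the following $O(\log n)$ times. It forms a matrix $G_0$ from $\lceil\log^2n\rceil$ samples of $F$, as in the first step. It then runs Algorithm 1 on the Gaussian $\mathcal N(\mu,G_0G_0^\top)$, which it can sample by itself. CODE returns the average of the runs, mixed in equal parts with the uniform vector.

### 3.2 Properties of CODE

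**Corollary 1.** *Suppose that the maximizer is almost surely unique and that $q$ is a $C$-envelope. Then, for all $\epsilon\in(0,1)$ and $j\le n$:*

*(a) $D_{\mathrm{KL}}(p\,\|\,q)\le\log C$.*

*(b) The actions with $\epsilon q_x\le p_x\le Cq_x$ have total PoM at least $1-\epsilon$.*

*(c) The $\min(n,\lceil Cj/\epsilon\rceil)$ largest entries of $q$ have recall at least $\max_{|E|=j}\sum_{x\in E}p_x-\epsilon$.*

Thus one ranking serves every batch size. In contrast, the example behind Proposition 1(a) gives LITE a KL error of order $\log n$.

## 4 LANDSCAPE OF RELATED METHODS

**Estimators based on marginals.** EST (Wang et al. 2016), VAPOR (Tarbouriech et al. 2023) and LITE use only means and variances, so Proposition 1(a) applies to them. The quadratic lower bound of Menet et al. (2025) concerns unbiased estimation from covariance entries and does not conflict with Theorem 1.

**Structured covariance.** The closest work in aim is that of Cotton (2026). It computes all choice probabilities accurately, at cost linear in $n$, for factor, block and hierarchical covariances. General covariances are first fitted to these families. CODE is less accurate, but its guarantee covers every covariance.

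**One probability at a time.** The methods of Genz (1992) and Botev (2017), and the Gaussian volume algorithm of Cousins and Vempala (2018), handle dependence. Each call evaluates a single cell, so the whole vector takes $n$ calls of cost at least $n$.

**Origins of the tools.** Proposition 2 adapts the use of hypercontractivity for random subspaces by Klartag and Regev (2011). The drift is due to Föllmer (1985). Low-degree Hermite approximation is standard in learning convex sets (Klivans et al. 2008).

Coding by rejection sampling with shared randomness goes back to Harsha et al. (2010). Blockwise and diffusion versions appear in Barak et al. (2010) and Theis et al. (2022). The search combines online gradient descent (Zinkevich 2003) with rescaling in the manner of Dunagan and Vempala (2008). The trees resemble splitting methods (Aldous and Vazirani 1994) and nearest-neighbor filters (Andoni et al. 2017). What is new is the tournament, the bound on how often a large cell can lose in it, and the reduction to constantly many types.

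## 5 FUTURE WORK

**Total variation.** In Algorithm 1, an action competes only with actions of its own type, which costs the factor $T$. Trees of different types branch at different depths, and a common tree can be polynomially more expensive. Whether small total variation error is achievable in time $n^{1+\delta}$ remains open.

**Practical variants.** We have not implemented CODE. It would be useful to know whether constant or linear drifts already suffice on typical Gaussian process posteriors.

## 6 CONCLUSION

Given polylogarithmically many samples, Gaussian PoM has a constant-factor envelope computable in time $n^{1+\delta}$ under every covariance. The envelope has bounded KL error and gives near-optimal recall with a constant-factor larger candidate set. At this accuracy, the independence assumption is not needed for speed.

## A PROOFS

### A.1 Known Results

Besides the ellipsoid method (Grötschel et al. 1988), we use the following facts.

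**(F1)** If $\gamma(K)>0$, some filtered probability space carries a Brownian motion $W$ and an adapted process $\beta$ such that $W_1+\int_0^1\beta_t\,dt\in K$ almost surely and $\mathbb E\int_0^1|\beta_t|^2dt=2\log(1/\gamma(K))$. (Föllmer 1985; Lehec 2013, Theorem 2 and Lemma 10.)

**(F2)** If $w,w'$ are $\varrho$-correlated standard Gaussian vectors, then $\mathbb P[w\in K,\,w'\in K']\le(\gamma(K)\gamma(K'))^{1/(1+|\varrho|)}$. (O'Donnell 2014, Chapter 11.)

**(F3)** Let $K\subset\mathbb R^r$ be a convex body with centroid $a$. Every closed half-space containing $a$ contains at least $1/e$ of the volume of $K$ (Grünbaum 1960). An affine function that is nonnegative on $K$ is bounded on $K$ by $r+1$ times its value at $a$, and $\operatorname{vol}(K-K)\le4^r\operatorname{vol}K$ (Schneider 2014).

**(F4)** Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. (Lovász and Vempala 2007.)

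**(F5)** Let $K\subset\mathbb R^k$ be a convex body given by a membership oracle and by inner and outer balls, and let $\Lambda$ be a lattice. A list containing all points of a given translate of $\Lambda$ in $K$ can be computed with an expected $2^{O(k)}\max_t|\Lambda\cap(K+t)|$ operations and oracle calls. This bound omits a factor polynomial in the input length and in the logarithm of the ratio of the radii. (Dadush et al. 2011, Theorems 3.5 and 4.2.)

### A.2 Propositions and Main Theorem

**Proof of Proposition 1.** (a) Give the estimator standard normal marginals and pick $x$ with $q_x\le1/n$. Let $F_x$ be independent of the other entries, and let those have a common correlation tending to $1$. Then $p_x\to1/2$.

(b) Choose a uniformly random $s$-subset $E\subset\mathcal X$. Let the entries in $E$ be independent standard normals, and let all other entries equal their average. Then $\mu=0$ and $p$ is uniform on $E$. Given the observed maximizers, a random unobserved element of $E$ is uniform on at least $n/2$ actions. Success requires this element to have $q_x\ge1/(Cs)$, which holds for at most $Cs\le n/8$ actions. ∎

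**Proof of Proposition 2.** The $\chi^2_d$ density is at least $c/\sqrt d$ on $[d-2\sqrt d,d]$, and $d/\log n\le2\sqrt d$. This gives the bound on $\gamma(S)$.

Write $F=\mu+\Sigma^{1/2}w$, and let $K$ be the convex set of $w$ for which $x$ wins. Let $a\in K$ be the mean of $\gamma$ conditioned on $K$. By Jensen's inequality, for every real $t$,
$$\gamma(K+ta)=\int_Ke^{-t\langle a,w\rangle-t^2|a|^2/2}\,d\gamma(w)\ge p_x\,e^{-(t+t^2/2)|a|^2}.$$
Taking $t=-1$ gives $|a|^2\le2\log n$.

Fix $g\in S$ and put $\sigma=|g|/\sqrt d$. Over the choice of $G$, the event $g\in A_x$ has probability $p(\sigma):=\gamma(K/\sigma)$. Convexity gives $K/\sigma\supseteq K+ta$ for $t=1/\sigma-1\in[0,1/\log n]$. Hence $p(\sigma)\ge e^{-3}p_x\ge n^{-2}$, which proves the bound on the mean.

Now let $g,g'$ be independent Gaussians conditioned on $S$, and let $\varrho$ be the cosine of their angle. Given $g,g'$, (F2) bounds the probability that both lie in $A_x$ by
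$$\big(p(\sigma)p(\sigma')\big)^{1/(1+|\varrho|)}\le p(\sigma)p(\sigma')\,n^{4|\varrho|}.$$
The cosine is independent of the norms and satisfies $\mathbb Ee^{t\varrho}\le e^{t^2/(2d)}$. Thus $\mathbb E\,n^{4|\varrho|}\le2e^{8\log^2n/d}$. ∎

**Proof of Proposition 3.** Every index runs the player of Lemma 3 below. In each round, all players use the same fresh table.

Sort the proposals of a round. For each proposed point $c$, choose a proposer $x'$ with the largest value at $c$, add it to the output and stop its game. Answer every other proposer $x$ with $u=\nabla f_x-\nabla f_{x'}$. The function $f_x-f_{x'}$ is nonpositive at $c$ and positive on $A_x$, so $\langle u,g-c\rangle\ge0$ on $A_x$. If $u=0$, then $A_x$ is empty and we discard $x$.

By Lemma 3, each $x$ with $\gamma(A_x)\ge\theta$ enters the output with probability at least $1/2$. The output size is at most the number of rounds times the size of a codebook. Take the union of $2d^2$ independent repetitions. The failure probability is then at most $m2^{-2d^2}\le e^{-d^2}$, and all overheads are absorbed by enlarging the constant in $B$. ∎

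**Proof of Proposition 4.**

*The point set.* Let $\nu=2^{-d^3}$. For $0\le j\le\lceil\log_2(1/\theta)\rceil$, fix a prime $Q$ with $\iota:=\nu^{-k}/Q\in[2^j,2^{j+1}]$. One is found in expected time $\operatorname{poly}(d)$. Draw $a\in\mathbb Z_Q^k$ and $a_0\in\mathbb Z_Q$ uniformly, and put
$$Y=\mathcal B\cap\{\nu(w+U_w):\ w\in\mathbb Z^k,\ \langle a,w\rangle\equiv a_0 \bmod Q\}.$$
The $U_w$ are independent and uniform in $[0,1)^k$, and are drawn when first needed. Since $Q>10\sqrt d/\nu$, distinct relevant $w$ are incongruent modulo $Q$. They are therefore selected pairwise independently, each with probability $1/Q$. This proves (1).

*Listing.* Let $K\subseteq\mathcal B$ be convex and contain a known ball of radius $e^{-d^2}$. If $\nu(w+U_w)\in K$, then $\nu w$ lies in the twofold dilate of $K$ about the center of that ball. Apply (F5) to this dilate and the lattice $\Lambda=\{\nu w:\langle a,w\rangle\equiv0\}$.

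A translate of the dilate holds at most $|\Lambda\cap2(K-K)|$ lattice points. The grid cubes at the points of $\nu\mathbb Z^k\cap2(K-K)$ lie in $3(K-K)$. By (F3),
$$\mathbb E\,|\Lambda\cap2(K-K)|\le1+\iota\operatorname{vol}(3(K-K))\le1+12^k\iota\operatorname{vol}K .$$
So listing $Y\cap K$ takes an expected $2^{O(k)}\operatorname{poly}(d)(1+\iota\operatorname{vol}K)$ operations and oracle calls.

*Rounds.* Each live index keeps a set $K_x\supseteq A_x\cap\mathcal B$, which is $\mathcal B$ cut by half-spaces. Initially $K_x=\mathcal B$. A round has three parts.

1. Apply the ellipsoid method to the set of points at depth at least $e^{-d^2}$ in $K_x$. It either finds such a point or certifies that this set has volume at most $e^{-d^2}$. In the second case $\operatorname{vol}K_x\le e^{-d}$, because $K_x$ has surface area $e^{O(d)}$, and we discard $x$.
2. Draw a fresh $Y$ and list every $Y\cap K_x$. Award each listed point $y$ to the live index with the largest $f_x(y)$ among those with $y\in K_x$, breaking ties by index.
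3. Each $x$ picks a uniform point of $Y\cap K_x$, if there is one. If that point was awarded to $x'\neq x$, intersect $K_x$ with $\{f_x\ge f_{x'}\}$. If the two gradients coincide, $A_x$ is empty and we discard $x$ instead.

Phase $j$ consists of $4^kd^4$ rounds at intensity $\iota\in[2^j,2^{j+1}]$. The sets $Y_x$ are the awards in the last round of the last phase. They have the required properties, and it remains to bound the cost.

*Progress.* In a given round, let $W_x\subseteq K_x$ be the region whose points would be awarded to $x$. These regions are disjoint. Call the round *slack* for a live $x$ if
$$2^{-k}\operatorname{vol}K_x\ge2\operatorname{vol}W_x+16/\iota .$$
Let $K_x'$ be $K_x$ shrunk by the factor $1/2$ about its centroid. In a slack round, $\operatorname{vol}(K_x'\setminus W_x)\ge\frac12\operatorname{vol}K_x'\ge8/\iota$. By (1) and the inequalities of Chebyshev and Markov, with probability at least $1/4$ both
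$$|Y\cap K_x'\setminus W_x|\ge\tfrac14\iota\operatorname{vol}K_x'\qquad\text{and}\qquad|Y\cap K_x|\le4\iota\operatorname{vol}K_x .$$
So $x$ picks a point of $K_x'\setminus W_x$ with probability at least $2^{-k}/64$.

Every point of $K_x'$ is the centroid of a half-size copy of $K_x$ inside $K_x$. By (F3), the resulting cut removes at least a $2^{-k}/e$ fraction of $K_x$. In slack rounds $\operatorname{vol}K_x\in[e^{-d},V]$, so this can happen only $O(2^kd)$ times. By a Chernoff bound, outside an event of probability $e^{-\Omega(d^4)}$, at most half the rounds of each phase are slack for any one $x$.

The sets $K_x$ only shrink. Average the reverse of the slack inequality over the remaining rounds and sum over $x$. At the end of a phase this gives
$$\sum_{x\text{ live}}\operatorname{vol}K_x\le2^{k+1}(2V+16m/\iota).$$
Hence $\iota\sum_x\operatorname{vol}K_x\le2^{O(k)}(V/\theta+m)$ throughout the next phase. In phase $0$ this quantity is at most $2mV$. Each $K_x$ has at most $4^k\operatorname{poly}(d)$ constraints, which bounds the cost of an oracle call. On the exceptional event, a round costs $e^{O(d)}$ in expectation, a negligible contribution. The stated bound follows. ∎

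**Proof of Proposition 5.**

*Cost.* The tree of type $\tau$ has $N_l=b^{\lambda_l+2}$ nodes at depth $l$. The roots cost $b^2n^{1+o(1)}$. Depth $l\ge1$ costs
$$O\big(N_l\,B^2/\theta_{\lambda_{l-1}}\big)=O(b^3B^2n).$$
For small $\alpha$ we have $V2^{O(k)}\operatorname{poly}(d)=n^{O(\alpha^2\log(1/\alpha))}\le n^\alpha$. So the leaves cost $O(b^2Bn^{1+\alpha})$ in expectation. The total is $n^{1+3\alpha+o(1)}$, and the run is cut off with probability $o(1)$. We analyze it without the cutoff.

*Total mass.* By (1) and the disjointness of the $Y_x$, every leaf has $\mathbb E\sum_xZ_x\le1$. So $\sum_\tau\sum_xu_x^\tau\le2T$ with probability at least $1/2$.

*Mean.* Put $\bar\pi=\mathbb E\pi_x\ge e^{-3}p_x$, and note that $\gamma(S)\ge1/d$. In the path experiment, let $C_j$ be the section of $A_x$ at the first $j$ coordinates of $g$, and let $\psi_j=\gamma(C_j)$. Here $A_x$ is the cell among all $n$ actions, so the cell of $x$ within a group contains the corresponding section. Let $I_\tau$ indicate that $x$ has type $\tau$ and that
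$$\psi_{j_l}\le\theta_{\lambda_l+1}\quad(0\le l\le L),\qquad\operatorname{vol}(C_{d-k}\cap\mathcal B)>e^{-d}. \tag{2}$$

Suppose that the event of Lemma 4 holds and that all calls of Screen succeed. We check (2) for the type of $x$ by induction on $l$. At depth $0$, or when $x$ is not promoted, either $\theta_{\lambda_l+1}>1$ or $x$ was omitted by $\mathrm{Screen}(\theta_{\lambda_l+1})$. In both cases the inequality holds. When $x$ is promoted,
$$\psi_{j_l}\le b\,\psi_{j_{l-1}}\le b\,\theta_{\lambda_{l-1}+1}=\theta_{\lambda_l+1}.$$
Thus, conditionally on $g\in A_x\cap S$, we have $\sum_\tau I_\tau=1$ with probability at least $3/4-o(1)$.

At a leaf of the tree of type $\tau$, define
$$Z'=\frac{I_\tau}{\iota\,\gamma(S)}\sum_{y\in Y}\phi(y)\,\mathbf 1\big[(g_{\le d-k},y)\in A_x\cap S\big].$$
Proposition 4 gives $Z'\le Z_x$. The last $k$ coordinates of a point of $S$ lie in $\mathcal B$, so (1) gives
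$$m_\tau:=\mathbb EZ'=\mathbb E\big[I_\tau\,\mathbf 1[g\in A_x\cap S]\big]/\gamma(S).$$
Therefore $\bar\pi/2\le\sum_\tau m_\tau\le\bar\pi$.

*Variance.* Let $M_l$ be the conditional mean of $Z'$ given the path and its screenings up to depth $l$. Martingale increments at different nodes are orthogonal. Hence the average of $Z'$ over the leaves has variance at most
$$\sum_{l=0}^L\frac{\mathbb EM_l^2}{N_l}+\frac{\mathbb E(Z'-M_L)^2}{N_L}.$$
We bound the three kinds of terms.

- Since $M_0\le\pi_x(G)$, Proposition 2 gives $\mathbb EM_0^2\le2b\bar\pi^2$.
- For $l\ge1$, (2) gives $M_l\le d\,\theta_{\lambda_l+1}$, so $\mathbb EM_l^2\le d\,\theta_{\lambda_l+1}\bar\pi$.
- By (1) and $\phi\le1$, we have $\mathbb E(Z'-M_L)^2\le d\,\theta_{\lambda_L}\bar\pi$.

The variance is thus at most $2\bar\pi^2/b+(L+1)d\bar\pi/(bn)$. This is $o(\bar\pi^2)$, because $\bar\pi\ge e^{-3}/n$. As $T$ is constant, Chebyshev's inequality gives $\sum_\tau u_x^\tau\ge\bar\pi/4$ with probability $1-o(1)$. Combining this with the bounds on cost and total mass proves the claim. ∎

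**Proof of Theorem 1.** Take an admissible $\alpha=\Theta(\delta)$ with $\alpha\le\delta/5$. Let $\hat p_x$ be the probability that $x$ wins under $\mathcal N(\mu,G_0G_0^\top)$, so that $\hat p_x\ge\gamma(S)\pi_x(G_0)$. Apply Proposition 2 in dimension $\lceil\log^2n\rceil$ and the Paley–Zygmund inequality. For an absolute $c_1\in(0,1)$, we get $\hat p_x\ge c_1p_x$ with probability at least $e^{-8}/8$ whenever $p_x\ge1/n$.

Suppose that $p_x\ge1/(c_1n)$. By Proposition 5, each run gives $x$ mass at least $c_1p_x/(8e^3T)$ with probability at least $c_2=e^{-8}/24$. With $O(\log n)$ independent runs, this happens in at least a $c_2/2$ fraction of them with probability at least $1-n^{-2}$. In that case $p_x\le O(T)\,q_x$. Take a union bound over these $x$.

All other actions satisfy $q_x\ge1/(2n)\ge c_1p_x/2$. Finally, $T=(1/\delta)^{O(1/\delta)}$, the cost is $O(n^{1+4\alpha}\log n)\le n^{1+\delta}$, and $O(\log^3n)$ samples are used. ∎

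**Proof of Corollary 1.** Part (a) is immediate. For (b), the actions with $p_x<\epsilon q_x$ have total PoM at most $\epsilon$. For (c), an action with $p_x\ge\epsilon/j$ has $q_x\ge\epsilon/(Cj)$. At most $Cj/\epsilon$ entries of $q$ are this large, so all such actions are selected. The other members of an optimal $j$-set contribute at most $\epsilon$. ∎

### A.3 Lemmas

Lemmas 1–3 use the following setting. Let $d$ be large, $r\le d$ and $h=\log(1/\theta)\in[0,d]$. Put
$$\eta=d^{-1/2},\quad\rho=1-\eta,\quad N=d^2,\quad\Delta_j=\eta\rho^{j-1},\quad D=\lceil12\sqrt d\log d\rceil,\quad\xi=e^{-d^{3/2}/3}.$$
Let $z=(z_1,\dots,z_N)$ be standard Gaussian in $(\mathbb R^r)^N$. The polynomials in $z$ of degree at most $D$ form a subspace of $L^2(\gamma)$ of dimension $P\le(d^3+1)^D$. Let $\kappa$ be its reproducing kernel, so that $\mathbb E\kappa(z,z)=P$. The letter $B$ stands for bounds of the form $\exp(O(\sqrt d\log^2d))$, which cover every fixed power of $P$.

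A *drift* is a tuple $v=(v_1,\dots,v_N)$, where $v_j$ is an $\mathbb R^r$-valued polynomial of degree at most $D$ in $z_1,\dots,z_{j-1}$. Define
$$g_v(z)=\rho^2\sum_{j=1}^N\sqrt{\Delta_j}\,\big(z_j+v_j(z)\big),\qquad\|v\|^2=\sum_j\mathbb E|v_j|^2 .$$
Let $\mathcal V=\{v:\|v\|^2\le2H\}$ with $H=h+C_0\sqrt d$, for a large absolute constant $C_0$. Then $H+2\le2d$. An ellipsoid is written $\mathcal E(o,M)=\{o+Mw:|w|\le1\}$.

**Lemma 1 (A polynomial drift into a convex body).** *Let $K\subset\mathbb R^r$ be a convex body inside the centered ball of radius $3\sqrt d$, with centroid $a$ and $\gamma(K)\ge\theta/2$. There are $v^*\in\mathcal V$ and a $K$-valued function $y(z)$ such that $\mathrm{err}:=g_{v^*}-\rho y-\eta a$ satisfies*
$$\big(\mathbb E|M^{-1}\mathrm{err}(z)|^2\big)^{1/2}\le d^{-10}$$
*whenever $K\subseteq\mathcal E(o,M)$ and $\|M^{-1}\|\le e^{d^{4/3}}$.*

*Proof.* Take $W$ and $\beta$ from (F1), so that $\mathbb E\int_0^1|\beta_t|^2dt\le2h+2$. Put $t_j=1-\rho^j$ and $z_j=(W_{t_j}-W_{t_{j-1}})/\sqrt{\Delta_j}$. By convexity,
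$$\bar g(z):=\mathbb E\Big[W_1+\int_0^1\beta_t\,dt\ \Big|\ z\Big]\in K .$$
Delay the drift by one step. That is, put $w_1=0$ and
$$w_{j+1}=\Delta_{j+1}^{-1/2}\,\mathbb E\Big[\int_{t_{j-1}}^{t_j}\beta_t\,dt\ \Big|\ z\Big]\quad(j<N),\qquad R=\mathbb E\Big[\int_{t_{N-1}}^1\beta_t\,dt\ \Big|\ z\Big].$$
Then $\bar g=\sum_j\sqrt{\Delta_j}(z_j+w_j)+R$. Brownian increments after $t_j$ are independent of the past, so $w_{j+1}$ depends only on $z_1,\dots,z_j$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\sum_j\mathbb E|w_j|^2\le(2h+2)/\rho,\qquad\mathbb E|R|^2\le\rho^{N-1}(2h+2)\le\xi^2 .$$

Let $Uf(z)=\mathbb E_{z'}f(\rho z+\sqrt{1-\rho^2}\,z')$ be the Gaussian noise operator, which multiplies Hermite components of degree $i$ by $\rho^i$. Let $\Pi$ be the orthogonal projection onto degree at most $D$. Both operators are $L^2$ contractions, and neither introduces dependence on new variables. Define
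$$y=U\bar g,\qquad v_j^*=\rho^{-1}\,\Pi Uw_j+\frac{\eta\sqrt{\Delta_j}}{\rho^2t_N}\,a .$$
By convexity, $y$ takes values in $K$. Since $\eta|a|\le3$ and $\eta\sqrt h\le1$,
$$\|v^*\|\le\rho^{-3/2}\sqrt{2h+2}+4\le\sqrt{2h}+O(1).$$
Hence $v^*\in\mathcal V$ for large $C_0$.

Using $Uz_j=\rho z_j$ and $\sum_j\Delta_j=t_N$, we find $g_{v^*}=\rho\,\Pi U(\bar g-R)+\eta a$. Since $I-\Pi$ annihilates constants,
$$M^{-1}\mathrm{err}=-\rho\,(I-\Pi)U\big[M^{-1}(\bar g-o)\big]-\rho\,M^{-1}\Pi UR .$$
The bracket has length at most $1$, so the first term has $L^2$ norm at most $\rho^D\le d^{-12}$. The second has norm at most $e^{d^{4/3}}\xi\le d^{-12}$. ∎

**Lemma 2 (One codebook for all drifts).** *There is a random table of $B$ bits that determines a set $\mathcal C\subset\mathbb R^r$ with $|\mathcal C|\le B/\theta$, and an encoder with the following properties. Given the table and $v\in\mathcal V$, it uses $B$ operations and either fails or returns $(c,z)$ with*
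$$c\in\mathcal C,\qquad|c-g_v(z)|\le\xi,\qquad\kappa(z,z)\le d^2P .$$
*For each fixed $v$, it succeeds with probability at least $1/(3d)$. Given success, the law of $z$ has density at most $3d$ with respect to $\gamma$.*

*Proof.* Let $X_1,\dots,X_{rN}$ be the scalar coordinates of $z+v(z)$, in order. Given the earlier coordinates, $X_i$ is normal with variance $1$ and a computable mean $m_i$, and $\sum_i\mathbb Em_i^2=\|v\|^2$.

Generate $X_i$ by drawing the first $d^5$ binary digits of $\Phi(X_i)$ one at a time from their conditional laws. Then draw the exact value from its conditional law, and recover the coordinate $X_i-m_i$ of $z$. Call this the *model process*. It has at most $d^8$ digits. The *reference process* is the same, except that the digits are fair coins.

Let $\mathcal L_t$ be the likelihood ratio of the model to the reference after $t$ digits. Each digit multiplies it by at most $2$. Under the model, $\log\mathcal L_t$ is a submartingale. Under $\mathcal N(0,1)$ the digits would be fair, so by data processing its final mean is at most $\sum_i\mathbb Em_i^2/2\le H$.

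Cut the digits into *segments*. A segment ends when $\mathcal L$ has grown by a factor of at least $e^{\sqrt d}$ since the segment began, or when the digits run out. Let $J=\lceil(H+2)/\sqrt d\rceil$, and let $\sigma$ be the end of segment $J$, or of the process if that comes first. Under the model,
$$\mathbb E(\log\mathcal L_\sigma)^+\le\mathbb E\log\mathcal L_\sigma+\mathbb E\mathcal L_\sigma^{-1}\le H+1 .$$
If more than $J$ segments are needed, then $\log\mathcal L_\sigma\ge H+2$. By Markov's inequality, $J$ segments suffice with probability at least $1/(H+2)\ge1/(2d)$.

The table has $J$ rows, each with $\lceil2de^{\sqrt d}\rceil$ independent uniform strings of $d^8$ bits. To generate segment $j$, try the strings of row $j$ in turn. For each, continue the reference process to the end of the segment, reading digits from the corresponding positions of the string and drawing exact values privately. Accept with probability equal to the segment's likelihood ratio divided by $2e^{\sqrt d}$.

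This ratio is at most $2e^{\sqrt d}$ and has reference mean $1$. So each trial is accepted with probability $1/(2e^{\sqrt d})$, and an accepted segment follows the model. With unlimited rows and strings we would obtain the model process exactly. A row is exhausted with probability at most $e^{-d}$.

The encoder fails if it runs out of rows or strings, if some $|X_i|>d^2$, or if $\kappa(z,z)>d^2P$. By Markov's inequality and the Gaussian tail bound, the last two events have model probability $O(d^{-2})$. The success probability is therefore at least $1/(2d)-Je^{-d}-O(d^{-2})\ge1/(3d)$. Since $z$ is standard Gaussian under the model, the density bound follows.

To form $c$, replace each $X_i$ in $g_v(z)$ by $\Phi^{-1}$ of the midpoint of its dyadic interval. This moves $X_i$ by at most $2^{-d^5}/\phi(d^2+1)$, so $|c-g_v(z)|\le\xi$. The point $c$ depends only on the digits. Given the table, the digits are determined by the accepted string and the end position of each segment, whatever $v$ is. As $J=O(\sqrt d)$, the number of possible points is at most
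$$J\big(\lceil2de^{\sqrt d}\rceil\,d^8\big)^J\le e^{h+O(\sqrt d\log d)} .\qquad∎$$

**Lemma 3 (A large convex set cannot keep losing).** *Let $A\subseteq\mathbb R^r$ be convex with $\gamma(A)\ge\theta$. Consider the following game. In each round a fresh table is drawn, and a player either passes or proposes a point $c\in\mathcal C$. After a proposal, an opponent who sees everything so far either stops the game or answers with $u\ne0$ such that $\langle u,g-c\rangle\ge0$ for all $g\in A$. There is a player, not depending on $A$, that uses $B$ operations per round and is stopped within $B$ rounds with probability at least $1/2$.*

*Proof.* Let $K$ be the closure of $A$ intersected with the centered ball of radius $3\sqrt d$. Then $\operatorname{vol}K\ge\gamma(K)\ge\theta-e^{-2d}\ge\theta/2$. Take $a$, $v^*$ and $y$ from Lemma 1, and write $g^*=g_{v^*}$.

*The player.* It keeps an ellipsoid $\mathcal E(o,M)$, initially that ball. It plays at most $3d$ epochs of $T_0=d^{22}P$ proposals each. Within an epoch, it uses the Hilbert norm $\|f\|_M^2=\mathbb E|M^{-1}f(z)|^2$ and projects onto the compact convex set $\mathcal G=\{g_v:v\in\mathcal V\}$.

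Let $g_1$ be the projection of the constant function $o$. At step $t$, the player runs the encoder on the drift of $g_t$. It passes until the encoder returns $(c_t,z_t)$, and then proposes $c_t$. It scales the answer so that $|M^\top u_t|=1$ and sets
$$g_{t+1}=\operatorname{Proj}_{\mathcal G}(g_t+s\,k_t),\qquad k_t=\kappa(z_t,\cdot)\,MM^\top u_t,\qquad s=(d^2PT_0)^{-1/2}.$$

At the end of the epoch, it picks $t$ uniformly and keeps the part of the ellipsoid in the slab $|\langle u_t,g-c_t\rangle|\le1/(2d)$. Use coordinates $w=M^{-1}(g-o)$, let $w_c$ correspond to $c_t$, and let $w_\perp$ be the component orthogonal to the unit vector $M^\top u_t$. The kept part lies in the new ellipsoid
$$(1-1/d)\,|w_\perp|^2+4d\,\langle M^\top u_t,\,w-w_c\rangle^2\le1 .$$
This update multiplies the volume by at most $\sqrt e/(2\sqrt d)\le d^{-1/2}$. It multiplies $\|M^{-1}\|$ by at most $2\sqrt d$, so $\|M^{-1}\|\le(2\sqrt d)^{3d}\le e^{d^{4/3}}$ throughout.

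In the Hermite basis, a projection minimizes a convex quadratic over a Euclidean ball. Whatever the answers are, its coefficients are at most $\exp(\operatorname{poly}(d))$. In $B$ operations, the ellipsoid method finds a feasible point with objective gap at most $T_0^{-6}$. Such a point is within $T_0^{-3}$ of the exact projection, and the player uses it instead.

*One epoch.* Suppose that $K\subseteq\mathcal E(o,M)$ when the epoch starts. Since $\rho y+\eta a\in K$, Lemma 1 gives $\|g^*-o\|_M\le2$. The reproducing property gives $\langle k_t,f\rangle_M=\langle u_t,f(z_t)\rangle$ for $f$ of degree at most $D$, and $\|k_t\|_M^2\le d^2P$. With exact projections,
$$\|g_{t+1}-g^*\|_M^2\le\|g_t-g^*\|_M^2-2s\,\langle u_t,(g^*-g_t)(z_t)\rangle+1/T_0 .$$
All these distances are at most $T_0$, so inexact projections add at most $1$ in total. If the epoch is completed, summing gives
$$\frac1{T_0}\sum_t\langle u_t,(g^*-g_t)(z_t)\rangle\le\frac{3}{sT_0}=3d^{-10}. \tag{3}$$

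On the other hand,
$$(g^*-g_t)(z_t)=\rho\,(y(z_t)-c_t)+\eta\,(a-c_t)+\mathrm{err}(z_t)+(c_t-g_t(z_t)).$$
Since $y(z_t)\in K$, the first term has nonnegative inner product with $u_t$. The last contributes at most $\|M^{-1}\|\xi\le d^{-10}$ in absolute value. Hence
$$\langle u_t,(g^*-g_t)(z_t)\rangle\ge\eta\,\langle u_t,a-c_t\rangle-|M^{-1}\mathrm{err}(z_t)|-d^{-10}. \tag{4}$$

Given the history up to the previous answer, $z_t$ has density at most $3d$ with respect to $\gamma$. Lemma 1 then gives $\mathbb E|M^{-1}\mathrm{err}(z_t)|\le3d^{-9}$, whatever the opponent does. Combining (3) and (4), the randomly chosen $t$ satisfies
$$\mathbb E\big[\mathbf 1[\text{epoch completed}]\,\langle u_t,a-c_t\rangle\big]\le\sqrt d\,(3d^{-9}+4d^{-10})\le d^{-8}.$$
By (F3), every $g\in K$ obeys $0\le\langle u_t,g-c_t\rangle\le(d+1)\langle u_t,a-c_t\rangle$. By Markov's inequality, the probability that the epoch is completed and $K$ is not inside the slab is at most $2d(d+1)d^{-8}\le3d^{-6}$.

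*All epochs.* After $3d$ epochs, the volume would be at most $(6\sqrt d)^d\,d^{-3d/2}<e^{-d}/2\le\operatorname{vol}K$. So all epochs can be completed only if one of them loses part of $K$, which has probability at most $9d^{-5}$. Each proposal takes at most $3d$ rounds in expectation. By Markov's inequality, the player is stopped within $36d^2T_0$ rounds with probability at least $3/4-9d^{-5}\ge1/2$. ∎

**Lemma 4 (No block reveals too much).** *In the setting of Section 3.1, let $n$ be large and $p_x\ge1/n$. Draw $G$ and an independent standard Gaussian $g\in\mathbb R^d$. Let $C_j=\{y:(g_{\le j},y)\in A_x\}$ and $\psi_j=\gamma(C_j)$. Conditionally on $g\in A_x\cap S$, with probability at least $3/4$,*
$$\psi_{j_l}\le b\,\psi_{j_{l-1}}\quad(1\le l\le L)\qquad\text{and}\qquad\operatorname{vol}(C_{d-k}\cap\mathcal B)>e^{-d}.$$

*Proof.* By Proposition 2, the conditioning event has probability at least $e^{-3}/(nd)$. Its intersection with $\{\psi_j<n^{-2}\}$ has probability at most $n^{-2}$. Its intersection with $\{\operatorname{vol}(C_{d-k}\cap\mathcal B)\le e^{-d}\}$ has probability at most $e^{-d}\le n^{-2}$. So with conditional probability $1-o(1)$, the volume bound holds and all $\psi_j\ge n^{-2}$.

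Fix $1\le j\le d-k$ and put $r=d-j+1>k$. Let $\Gamma$ be the covariance of $\gamma$ conditioned on the convex set $C_{j-1}\subseteq\mathbb R^r$. If $\psi_{j-1}\ge n^{-2}$, this law has density at most $n^2(2\pi)^{-r/2}$. Its entropy therefore lies between $\frac r2\log(2\pi)-2\log n$ and $\frac r2\log(2\pi e\operatorname{tr}\Gamma/r)$, which gives
$$\operatorname{tr}\Gamma/r\ge e^{-1}n^{-4/r}.$$
The density of its first coordinate at $g_j$ equals $\phi(g_j)\psi_j/\psi_{j-1}$, and is at most $\Gamma_{11}^{-1/2}$ by (F4). Hence
$$\log\frac{\psi_j}{\psi_{j-1}}\le2\alpha^{-2}+R_j,\qquad R_j:=\frac12\Big(\log(2\pi e)+g_j^2+\log^+\frac{\operatorname{tr}\Gamma}{r\,\Gamma_{11}}\Big).$$

We claim that $\mathbb ER_j^2\le C_1$ under the conditional law, for an absolute $C_1$. That law is invariant under $(G,g)\mapsto(GO^\top,Og)$ for every orthogonal $O$. As $|g|^2\le d$, this gives $\mathbb Eg_j^4\le3$.

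A rotation $O$ of the last $r$ coordinates maps $\Gamma$ to $O\Gamma O^\top$. So, given the eigenvalues of $\Gamma$, the ratio $r\Gamma_{11}/\operatorname{tr}\Gamma$ is distributed as a convex combination of the $rU_i^2$, with $U$ uniform on the unit sphere. The function $t\mapsto(\log^+(1/t))^2$ is convex, and $\sqrt r\,U_1$ has density bounded by an absolute constant. Jensen's inequality now proves the claim.

Let $s=\alpha^5\log n$. The sum of the $R_j$ over one block has second moment at most $C_1s^2$, so it exceeds $s\alpha^{-4}/2$ with probability at most $4C_1\alpha^8$. Over all $L\le9\alpha^{-6}$ blocks, this probability is at most $36C_1\alpha^2\le1/8$. Outside these events,
$$\log\frac{\psi_{j_l}}{\psi_{j_{l-1}}}\le s\Big(2\alpha^{-2}+\frac{\alpha^{-4}}2\Big)\le\alpha\log n\le\log b$$
for every $l$. ∎
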